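# How many Newton iterations can Brown's method save?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a system of $n$ equations whose Jacobian is isotone and a nonsingular M-matrix, the decreasing analytic Brown iterates are known to converge at least as fast as the Newton iterates. The converse comparison is studied here. If the equations are quadratic, the error after $k+84n^2$ Newton steps is, in every component, at most twice the error after $k$ Brown steps. This holds for all $k$, whatever the coefficients and the conditioning, and the term $84n^2$ cannot be replaced by one smaller than $n-1$. For general smooth systems with $n\ge2$ there is no additive bound of this kind: $nk$ Newton steps always match $k$ Brown steps, and they may all be needed.

## 1 Introduction

Let $F:=(f_i)$ be a continuously differentiable map from an open subset of $R^n$ to $R^n$, and let $y^*$ solve

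$$F(y)=0 . \tag{1.1}$$

Brown's method [2] approximates $y^*$ by treating the equations in turn. Each one is linearised at a point that takes the preceding ones into account, and is then used to eliminate one unknown. Vectors and matrices will be ordered componentwise, and the hypotheses of the monotone Newton theorem ([11], 13.3) will be in force in the following form:

**(H)** $y^*\le y^0$, $F(y^0)\ge0$, and on the order interval $I:=\langle y^*,y^0\rangle$ the Jacobian $F'$ is isotone and its values are nonsingular M-matrices.

Let $y_N^k$ and $y_B^k$ be the analytic Newton and Brown iterates starting at $y^0$. Frommer proved that the Brown iterates decrease to $y^*$ and that $y_B^k\le y_N^k$ (see [5] and [6]). Milaszewicz gave conditions for strict inequality in [9], and showed in [10] that the Brown iterates depend isotonically on the starting point. These results establish that Brown's method has an advantage, but they put no limit on it. The question addressed here is how many iterations that advantage can be worth.

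For a general $F$ the answer is

$$y_N^{nk}\le y_B^k\le y_N^k , \tag{1.2}$$

and for every $n\ge2$ and $k\ge1$ there is a smooth system with irreducible Jacobian for which $nk$ cannot be lowered. The main result is that quadratic systems behave quite differently. If (H) holds and every $f_i$ is a polynomial of degree at most two, then

$$y_N^{k+84n^2}-y^*\le2\,(y_B^k-y^*),\qquad k=0,1,\dots \tag{1.3}$$

Thus, up to one binary digit of accuracy, the total saving over the whole computation is bounded in terms of the dimension alone. No irreducibility or closeness to the solution is required. After the substitution $x=-y$, the result covers the quadratic vector equations $Mx=a+b(x,x)$ of [12], started at $0$, whenever the Jacobian at the minimal solution is a nonsingular M-matrix. Such equations arise in branching processes, queueing models and transport theory.

Iteration bounds for Newton's method on monotone polynomial systems were obtained by Esparza, Kiefer and Luttenberger [3], and by Etessami, Stewart and Yannakakis ([4], [13]). They depend on the size of the coefficients or of the solution. Such dependence is unavoidable, since even for $n=2$ both methods may need arbitrarily many steps to halve the error. Hence (1.3) calls for a comparison of the two sequences along their whole length. I know of no earlier converse to Frommer's theorem. The comparison with a modified Newton method in [12], Theorem 14, is also one-sided.

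Section 2 proves (1.2), and Section 3 gives one-step estimates for quadratic systems. In Section 4 the unknowns are split into two groups. In the first, Brown's method can essentially do no better than halve the error. In the second, its error is bounded below by a repeated squaring. Newton's method is shown to keep pace with both groups at once. The splitting changes at most $2n$ times, which gives (1.3) in Section 5. Examples and final remarks follow.

## 2 The Two Iterations

Hypothesis (H) is assumed throughout, and the origin is placed at $y^*$. A point $y\in I$ with $F(y)\ge0$ is called an *upper point*.

The following facts will be used freely (see [1]). Let $M$ be a nonsingular M-matrix. If $M'\ge M$ has nonpositive off-diagonal entries, then $M'$ is a nonsingular M-matrix, $0\le M'^{-1}\le M^{-1}$, and the principal minors of $M'$ are at least those of $M$. Every principal submatrix $M_L$ is a nonsingular M-matrix. If $u\le0$ outside $L$ and $Mu\le r$ on $L$, then $u_L\le M_L^{-1}r_L$.

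Set $\ell^y(v):=F(y)+F'(y)(v-y)$. Since $F'$ is isotone, $\ell^y(v)\le F(v)$ for comparable $y,v\in I$, and

$$\ell^{y'}(v)\le\ell^y(v)\qquad\text{if } v\le y\le y'\text{ in }I . \tag{2.1}$$

The signs of the off-diagonal derivatives give

$$f_i(u)\ge f_i(v)\qquad\text{if } u\le v\text{ in }I\text{ and }u_i=v_i . \tag{2.2}$$

The Newton step $N(y)$ is the zero of $\ell^y$. The Brown step (Algorithm A in [9]) can be written as follows. Put $z^1:=y$, and for $1\le i\le n$ let $z^{i+1}$ be the zero of the affine map $W_i$ with components

$$W_i(v)_j:=\ell_j^{z^j}(v)\quad(j\le i),\qquad W_i(v)_j:=v_j-y_j\quad(j>i).$$

Then $B(y):=z^{n+1}$. Note that $z^i_i=y_i$.

For $S\subset\{1,\dots,n\}$, the subsystem $F_S$ keeps the equations and unknowns indexed by $S$ and sets the other unknowns to $0$. Its steps are denoted $N_S$ and $B_S$. Vectors indexed by $S$ are always extended by zeros. By (2.2), the restriction $y_S$ of an upper point is an upper point of $F_S$. In particular, $F_S$ satisfies (H).

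Apart from the use of subsystems, the next lemma is known ([5], [10], [11]).

**Lemma 2.1** *Let $y$ be an upper point.*

*(i) $N(y)$ and all the $z^i$ are upper points, $N(y)\le y$, and $z^1\ge\dots\ge z^{n+1}$. Moreover, $W_i(v)\le0$ implies $v\le z^{i+1}$.*

*(ii) If $x\le y$ is an upper point, then $N(x)\le N(y)$.*

*(iii) If $u\le y$ is an upper point of $F_S$, then $B_S(u)\le B(y)$.*

**Proof.** (i) From $\ell^y(0)\le0\le\ell^y(y)$ it follows that $0\le N(y)\le y$, and then $F(N(y))\ge\ell^y(N(y))=0$.

Suppose $z^1\ge\dots\ge z^i$ are upper points. The matrix of $W_i$ is block triangular and is a nonsingular M-matrix, which gives the last assertion. Since $W_i(0)\le0\le W_i(z^i)$, one has $0\le z^{i+1}\le z^i$. For $j\le i$, $f_j(z^{i+1})\ge\ell_j^{z^j}(z^{i+1})=0$. For $j>i$, (2.2) gives $f_j(z^{i+1})\ge f_j(y)\ge0$.

(ii) By (2.1), $\ell^y(N(x))\le\ell^x(N(x))=0$.

(iii) Let $u^i$ be the intermediate points of $B_S(u)$, with $u^{i+1}:=u^i$ for $i\notin S$. Suppose $u^j\le z^j$ for $j\le i$. For such $j$, one has $\ell_j^{z^j}(u^{i+1})\le\ell_j^{u^j}(u^{i+1})=0$ if $j\in S$, and $\ell_j^{z^j}(u^{i+1})\le f_j(u^{i+1})\le f_j(0)=0$ otherwise. Thus $W_i(u^{i+1})\le0$, and $u^{i+1}\le z^{i+1}$. ∎

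**Theorem 2.2** *Every upper point satisfies $N^n(y)\le B(y)\le N(y)$. Consequently (1.2) holds for all $k$.*

**Proof.** The second inequality is Frommer's, and follows from $\ell_i^y(B(y))\le\ell_i^{z^i}(B(y))=0$.

For the first, it will be shown that $N^i(y)\le z^{i+1}$, which is trivial for $i=0$. If $x:=N^{i-1}(y)\le z^i$, then $N(x)\le x\le z^j$ for $j\le i$. Hence $\ell_j^{z^j}(N(x))\le\ell_j^x(N(x))=0$. Also $N(x)\le y$, so that $W_i(N(x))\le0$, as required. Lemma 2.1(ii) now gives (1.2) by induction. ∎

**Remark.** A similar simulation of a decomposed Newton method by the ordinary one appears in [3], Lemma 6.7. Observe also that $\ell_i^{z^i}=\ell_i^y$ if $f_i$ is an affine function plus a function of $y_i,\dots,y_n$. Thus for the almost linear systems of [9], the two analytic methods coincide in exact arithmetic.

## 3 Quadratic Systems

In Sections 3 to 5, the $f_i$ have degree at most two. If $y_i^0=0$, then all the points considered vanish in the $i$-th component, and the index $i$ can be deleted. After rescaling the remaining unknowns, it may be assumed that $y^0=e:=(1,\dots,1)^t$. Then

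$$F(y)=Jy+Q(y,y),\qquad F'(y)=J+2Q(y,\cdot),$$

where $J$ is a nonsingular M-matrix and $Q$ is symmetric and bilinear, with nonnegative coefficients. Moreover,

$$\ell^y(v)=F'(y)v-Q(y,y)=F(v)-Q(y-v,y-v). \tag{3.1}$$

Since the off-diagonal entries of $F'(e)$ are nonpositive,

$$2Q_i(y,w)\le-\eta\,(Jw)_i\qquad\text{if }0\le y\le\eta e,\quad w\ge0,\quad w_i=0 . \tag{3.2}$$

An upper point $z$ satisfies $F'(z)z=F(z)+Q(z,z)\ge0$. A sum of upper points is an upper point whenever it lies in $I$.

**Lemma 3.1** *Let $x$ be an upper point, and let $z\in I$ satisfy $f_i(z)\ge0$ whenever $x_i>z_i$. Then the positive parts $p:=(x-z)_+$ and $q:=(N(x)-z)_+$ satisfy*

$$q\le p,\qquad F'(z+p)\,q\le Q(p,p).$$

**Proof.** One has $N(x)\le x\le z+p\in I$. Hence $q\le p$ and $\ell^{z+p}(N(x))\le0$. Subtracting $\ell^{z+p}(z)=F(z)-Q(p,p)$ gives

$$F'(z+p)(N(x)-z)\le Q(p,p)-F(z).$$

If $q_i>0$, then $f_i(z)\ge0$, and replacing $N(x)-z$ by $q$ cannot increase the $i$-th component on the left. If $q_i=0$, then $(F'(z+p)q)_i\le0$. ∎

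Part (i) below is the halving lemma of [3] (see also [4], Lemma 3.7), with an upper point in place of the solution. Part (iii) is akin to the asymptotic rate in [3], Theorem 6.5.

**Lemma 3.2** *Let $x$ and $z$ be upper points.*

*(i) If $x\le z+v$, with $v\ge0$ and $F'(z)v\ge0$, then $N(x)\le z+v/2$. In particular, for $\alpha\ge0$, $x\le(1+\alpha)z$ implies $N^j(x)\le(1+2^{-j}\alpha)z$.*

*(ii) If $x\le Cz$ with $C\ge1$, then $N(x)\le C^2N(z)$.*

*(iii) If $z\le\frac34e$, then $N(z)\le(1-8^{-n})z$.*

**Proof.** (i) In Lemma 3.1, $p\le v$. Thus $F'(z+p)v\ge2Q(p,v)\ge2Q(p,p)$, and $q\le v/2$.

(ii) With $w:=\max(x,z)$, (2.1) and (3.1) give

$$F'(z)N(x)\le F'(w)N(x)\le Q(w,w)\le C^2Q(z,z)=C^2F'(z)N(z).$$

(iii) Put $M:=F'(z/2)$ and $M':=F'(z)$, so that $Mz=F(z)=M'(z-N(z))$.

For a matrix with nonpositive off-diagonal entries, the $(i,j)$ entry of the adjugate is a sum over the simple paths from $i$ to $j$. Each term is the product of the moduli of the entries along the path, times the principal minor on the indices not visited (see [8]). By (3.2), the off-diagonal moduli of $M'$ are at least a quarter of those of $M$. Hence $\operatorname{adj}M'\ge4^{-n}\operatorname{adj}M$.

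The matrix $T:=M'^{-1}(M'-J)$ comes from a regular splitting of $J$, so its spectral radius is less than $1$ (see [1]). Therefore $\det M/\det M'=\det(\mathrm{Id}-T/2)\ge2^{-n}$. It follows that $M'^{-1}\ge8^{-n}M^{-1}$, and it remains to apply both sides to $F(z)\ge0$. ∎

**Lemma 3.3** *If $y\le\eta e$ is an upper point and $\eta\le\frac12$, then $B(y)\ge N(y)-2n\eta\,y$.*

**Proof.** Let $b:=B(y)$ and $w^i:=y-z^i$, so that $w^i\ge0$ and $w^i_i=0$. Since $\ell_i^{z^i}(b)=0$, (3.1) yields

$$-\ell_i^y(b)=Q_i(w^i,\,y+z^i-2b)\le2Q_i(y,w^i).$$

By (3.2), the last term is at most $-2\eta f_i'(y)w^i$. Also $f_i(z^i)\ge\ell_i^y(z^i)\ge-f_i'(y)w^i$. Hence

$$F'(y)(N(y)-b)=-\ell^y(b)\le2\eta\sum_{i=1}^nF(z^i).$$

Finally, $F'(y)^{-1}F(z^i)\le F'(z^i)^{-1}F(z^i)=z^i-N(z^i)\le y$. ∎

## 4 Slow and Fast Components

Fix

$$\varepsilon:=2^{-10n},\qquad\kappa:=2^{-5n}\le\frac1{32n^2}.$$

In this section $n$ serves only as an upper bound for the dimension, so the results apply to subsystems with the same constants. It is also assumed that the coefficient of $y_i^2$ in $f_i$ is positive for each $i$. This will be removed by continuity in Section 5.

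Given a set $L$ of indices, write $G_Lr:=J_L^{-1}r_L$, and let

$$\mathcal C_L:=\{v\ge0:\ (Jv)_i\ge0\text{ for }i\in L\}.$$

For any index $i$, in $L$ or not, let $h^i$ be the vector supported on $L\cup\{i\}$ such that $h^i_i=1$ and $Jh^i$ vanishes on $L\setminus\{i\}$. It is a positive multiple of a column of $J_{L\cup\{i\}}^{-1}$, so $h^i\in\mathcal C_L$ and $(Jh^i)_i>0$. Moreover,

$$v\ge v_ih^i\qquad\text{for }v\in\mathcal C_L, \tag{4.1}$$

because $v-v_ih^i\ge0$ outside $L\setminus\{i\}$, and $J(v-v_ih^i)\ge0$ on $L\setminus\{i\}$.

For $c\notin L$ define

$$\theta(c,L):=\bigl(G_{L\cup\{c\}}Q(h^c,h^c)\bigr)_c>0 .$$

This number depends only on the subsystem indexed by $L\cup\{c\}$, and measures its nonlinearity as seen from $y_c$. The set $L$ is called *admissible* for $y$ if its elements can be listed as $c_1,c_2,\dots$ so that

$$\theta(c_j,\{c_1,\dots,c_{j-1}\})\,y_{c_j}\le\varepsilon\qquad\text{for every }j.$$

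**For the rest of the section, $y\le\varepsilon e$ is an upper point with positive components, and $L$ is admissible for $y$.**

**Lemma 4.1** *(i) $2G_LQ(y,v)\le\kappa v$ for all $v\in\mathcal C_L$.*

*(ii) If $z\le y$ is an upper point, then $\hat z:=z+G_LQ(z,z)$ belongs to $\mathcal C_L$, and $z\le\hat z\le2z$. In particular, $z_ih^i\le2z$ for every $i$.*

**Proof.** First, (i) implies (ii). Indeed $J\hat z=F(z)\ge0$ on $L$, and so $\hat z-z\le G_LQ(y,\hat z)\le\hat z/2$. The last assertion follows from (4.1).

Part (i) will be proved by induction along the list, with $\lambda:=32^{|L|}\varepsilon\le\kappa$ in place of $\kappa$. It is trivial for the empty set. Suppose it holds for $L$, and let $\theta:=\theta(c,L)$ satisfy $\theta y_c\le\varepsilon$. With $h:=h^c$ and $\pi:=(Jh)_c$, block elimination gives

$$G_{L\cup\{c\}}r=G_Lr+\omega(r)h,\qquad\omega(r):=\frac{r_c-(JG_Lr)_c}{\pi}. \tag{4.2}$$

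The functional $\omega$ is nonnegative, and $\omega(Q(h,h))=\theta$.

For $w\in\mathcal C_L$ with $w_c=0$, set $\varphi(w):=-(Jw)_c/\pi\ge0$. Apply (3.2) to the first term of $\omega$ and the induction hypothesis to the second. This gives

$$\omega(Q(y,w))\le\tfrac12(\varepsilon+\lambda)\varphi(w)\le\lambda\varphi(w). \tag{4.3}$$

Next, $X:=\omega(Q(y,h))$ will be estimated. Write $\hat y=y_ch+w$. By (4.1), $w\in\mathcal C_L$ and $w_c=0$. Since $(J\hat y)_c=f_c(y)-\pi\,\omega(Q(y,y))$,

$$\varphi(w)\le y_c+\omega(Q(y,\hat y))\le y_c(1+X)+\lambda\varphi(w).$$

Thus $\varphi(w)\le2y_c(1+X)$. Using $y_ch\le2y$ and (4.3),

$$y_cX\le\theta y_c^2+\omega(Q(y_ch,w))\le\varepsilon y_c+4\lambda y_c(1+X),$$

whence $X\le10\lambda$.

Now let $v\in\mathcal C_{L\cup\{c\}}$ and write $v=v_ch+w'$. Then $w'\in\mathcal C_L$, $w'_c=0$ and $\varphi(w')\le v_c$. It follows that $\omega(Q(y,v))\le11\lambda v_c$. By (4.2) and (4.1),

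$$2G_{L\cup\{c\}}Q(y,v)\le\lambda v+22\lambda v_ch\le32\lambda v .\qquad∎$$

Define

$$v^i:=y_ih^i\quad\text{for all }i,\qquad\rho_i:=(J_L^{-1})_{ii}\,Q_i(h^i,h^i)\,y_i\quad\text{for }i\in L .$$

Lemma 4.1 gives

$$v^i\le2y,\qquad\rho_i\le\bigl(2G_LQ(y,h^i)\bigr)_i\le\kappa . \tag{4.4}$$

The next lemma limits the speed of Brown's method on the slow components, outside $L$, and on the fast ones, inside $L$.

**Lemma 4.2** *Suppose that $b:=y/2$ is an upper point. Then for every integer $r\ge0$:*

*(i) $B^r(b)_c\ge2^{-r-3}y_c-1/\theta(c,L)$ for $c\notin L$;*

*(ii) $B^r(b)_i\ge\rho_i^{2^{r+1}}y_i$ for $i\in L$.*

**Proof.** (i) Let $T:=L\cup\{c\}$ and $a:=y_c/4$, and let $h$, $\theta$, $\omega$ be as in (4.2). Lemma 4.1(ii) gives $ah\le b$. For $0<t\le a$, the vector $th$ is an upper point of $F_T$.

By (3.1), $N_T(th)=\frac t2h-w$, where $w$ is supported on $T$ and

$$Jw+2Q(th,w)=\tfrac t2Jh\qquad\text{on }T. \tag{4.5}$$

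In particular $w\ge0$. The rows in $L$ show that $w=w_ch-2G_LQ(th,w)$. Hence $w\le w_ch$, and then Lemma 4.1(i) gives $w\ge w_ch/2$. Applying $\omega$ to (4.5),

$$\tfrac t2=w_c+2\omega(Q(th,w))\ge t\theta w_c .$$

Therefore

$$N_T(th)\ge\Bigl(\frac t2-\frac1{2\theta}\Bigr)h. \tag{4.6}$$

Put $t_k:=\frac12(2^{-k}+4^{-k})a-1/\theta$. It suffices to prove $B^k(b)\ge t_kh$, which holds for $k=0$. If $t_k\le0$, then $t_{k+1}<0$ and the next inequality is trivial. Otherwise $0<t_k\le2^{-k}a$ and $t_kh\le2^{-k}\varepsilon e$. Since $2n\varepsilon\le\frac18$, Lemmas 2.1(iii) and 3.3, together with (4.6), give

$$B^{k+1}(b)\ge B_T(t_kh)\ge\Bigl(\frac{t_k}2-\frac1{2\theta}-\frac{4^{-k}a}8\Bigr)h=t_{k+1}h .$$

(ii) Consider a Brown step $u:=B(x)$ from an upper point $x\le b$, with intermediate points $z^j$. Set $s_j:=Q_j(z^j,z^j)$. By (3.1), $s_j=f_j'(z^j)u$, so $s\le Ju+2Q(y,\hat u)$. As $G_LJu\le u$, Lemma 4.1 yields

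$$G_Ls\le u+\kappa\hat u\le2u .$$

On the other hand, $z^i\ge x_ih^i/2$ by Lemma 4.1(ii). For $i\in L$ it follows that

$$\frac{u_i}{y_i}\ge\frac{\rho_i}8\Bigl(\frac{x_i}{y_i}\Bigr)^2 .$$

Starting from $b_i/y_i=\frac12$, this gives $B^r(b)_i/y_i\ge(\rho_i/16)^{2^r}\ge\rho_i^{2^{r+1}}$. ∎

The number $\rho_i$ only records how an error in $y_i$ reproduces itself through the $i$-th equation. The following lemma shows that, after $n$ Newton steps, these numbers control all the interactions inside $L$. Its induction is modelled on the argument that bounds the Strahler number of the derivation trees of a nonexpansive grammar (see [7]).

**Lemma 4.3** $\displaystyle N^n(y)\le\sum_{c\notin L}v^c+n\sum_{i\in L}\rho_iv^i .$

**Proof.** Let $g:=\sum_{i\in L}\rho_iv^i$. It is the image under $G_L$ of the vector with components $Q_i(v^i,v^i)$. It suffices to show that

$$N^{|T|}(y)\le|T|\,g+\sum_{i\notin T}v^i\qquad\text{for all }T\subset L .$$

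This holds for $T=\emptyset$, since $v^i_i=y_i$. For $j:=|T|>0$, put

$$x:=N^{j-1}(y),\qquad w:=(j-1)g+\sum_{i\notin T}v^i .$$

By (4.4), $w\le3n\varepsilon e\le e$. Since $w\in\mathcal C_L$, one has $F(w)\ge0$ on $L$. Also $x\le y\le w$ outside $T$. Thus Lemma 3.1 applies to $x$ and $w$, and the corresponding $p$ and $q$ are supported on $T$.

For each $i\in T$, the induction hypothesis for $T\setminus\{i\}$ gives $p\le v^i$. Hence $(Jq)_i\le Q_i(p,p)\le Q_i(v^i,v^i)$. For $i\in L\setminus T$, $(Jq)_i\le0$. Therefore $q=G_LJq\le g$. ∎

**Lemma 4.4** *Let $z\le y$ be an upper point, $r\ge0$ an integer and $C\ge1$. Suppose that*

$$y_c\le2^rC\,z_c\quad(c\notin L),\qquad\rho_i^{2^{r+1}}y_i\le z_i\quad(i\in L).$$

*Then $N^{n+r+2}(y)\le2^{7n}C\,z$.*

**Proof.** Set

$$\beta:=8^{-n},\qquad\delta_k:=2^{-2^k},\qquad\gamma_k:=(1-\beta/2)^{2^k},\qquad s^k:=\sum_{i\in L}(n\rho_i)^{2^k}v^i .$$

By (4.4), $s^k\le\delta_ky$. Lemma 4.1 then gives

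$$G_LQ(z,s^k)\le\delta_kG_LQ(y,\hat z)\le\tfrac12\delta_kz . \tag{4.7}$$

In $Q(s^k,s^k)$, bound each product of two coefficients by the mean of their squares. Since $\sum_jv^j\le2ny$, this yields

$$G_LQ(s^k,s^k)\le2n\sum_{i\in L}(n\rho_i)^{2^{k+1}}G_LQ(y,v^i)\le s^{k+1}. \tag{4.8}$$

Define $\alpha_0:=2^{r+1}nC$ and $\alpha_{k+1}:=\frac12(1+\delta_k)\alpha_k+\gamma_k\alpha_0$. The claim is that

$$N^{n+k}(y)\le(1+\alpha_k)z+s^k . \tag{4.9}$$

For $k=0$ it follows from Lemma 4.3, because $v^c\le2^rCz_ch^c\le2^{r+1}Cz$ for $c\notin L$. Assume it for $k$. Let $x:=N^{n+k}(y)$, let $p$ and $q$ be as in Lemma 3.1 for $x$ and $z$, and put $\alpha':=\frac12\alpha_k+\gamma_k\alpha_0$.

*Components outside $L$.* The damped step $D(u):=\frac12(u+N(u))$ preserves upper points, since $F(D(u))\ge\ell^u(D(u))=\frac12F(u)$. By Lemma 3.2(iii), $\frac12u\le D(u)\le(1-\beta/2)u$ for upper points $u\le y$. Hence $\zeta:=D^{2^k}(y)$ is an upper point with

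$$s^k\le\delta_ky\le\zeta\le\gamma_ky .$$

Lemma 3.2(i), applied to the upper point $z+\zeta$ and to $v=\alpha_kz$, gives $N(x)\le z+\zeta+\frac12\alpha_kz$. Outside $L$ one has $\zeta\le\gamma_k\alpha_0z$, and thus $q\le\alpha'z$ there.

*Components in $L$.* Let $M:=F'(z+p)$. Then $Mz\ge2Q(p,z)$ and $p\le\alpha_kz+s^k$. By Lemma 3.1,

$$M(q-\alpha'z)\le Q(p,\,p-\alpha_kz)\le Q(p,s^k)\le\alpha_kQ(z,s^k)+Q(s^k,s^k).$$

Now $q-\alpha'z\le0$ outside $L$, and $M_L^{-1}\le J_L^{-1}$. So (4.7) and (4.8) give $q\le\alpha_{k+1}z+s^{k+1}$, which proves (4.9).

Since $\prod_j(1+\delta_j)=2$ and $\sum_j2^{j+1}\gamma_j\le4\sum_{m\ge1}(1-\beta/2)^m\le8/\beta$, the recursion gives $2^k\alpha_k\le2\alpha_0(1+8/\beta)$. In particular $\alpha_{r+2}\le9n8^nC$. Moreover $(n\rho_i)^2\le\rho_i$, so that

$$s^{r+2}\le\sum_{i\in L}z_ih^i\le2nz .$$

The conclusion follows from $1+2n+9n8^nC\le2^{7n}C$. ∎

## 5 The Comparison for Quadratic Systems

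**Theorem 5.1** *Suppose that (H) holds and that every $f_i$ is a polynomial of degree at most two. Then*

$$0\le y_N^{k+84n^2}-y^*\le2\,(y_B^k-y^*)\qquad\text{for all }k\ge0 .$$

**Proof.** Normalise as in Section 3 and write $b^k:=B^k(e)$. Adding $\tau y_i^2$ to each $f_i$, with $\tau>0$, preserves (H), and every iterate depends continuously on $\tau\ge0$. It may thus be assumed that the coefficient of $y_i^2$ in $f_i$ is positive. The identity $f_i'(z^i)B(y)=Q_i(z^i,z^i)$ then shows inductively that all the components of $b^k$ are positive.

Let $S_k:=\{i:2b_i^k\le\varepsilon\}$ and $L_{-1}:=\emptyset$. To obtain $L_k$, start with $L=L_{k-1}$ and adjoin, one at a time and for as long as possible, indices $c\in S_k\setminus L$ with $2\theta(c,L)b^k_c\le\varepsilon$. Since the $b^k$ decrease, $L_k\subset S_k$ is admissible for $2b^k$, and

$$1/\theta(c,L_k)<2b_c^k/\varepsilon\qquad\text{for }c\in S_k\setminus L_k . \tag{5.1}$$

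Both sets increase with $k$. The nonnegative integers therefore split into at most $2n+1$ intervals, called *stages*, on which the pair $(S_k,L_k)$ is constant.

Let $j\le k$ lie in a stage with sets $S$ and $L$, and put $r:=k-j$. It will be proved that every upper point $x$ satisfies

$$x\le2b^j\quad\Longrightarrow\quad N^{r+20n+9}(x)\le2b^{k+1}. \tag{5.2}$$

Consider first the subsystem $F_S$, with the upper points $y:=2b^j_S$ and $z:=b^k_S$. By Lemma 2.1(iii), $B_S^r(y/2)\le z$. Lemma 4.2 and (5.1) then show that the hypotheses of Lemma 4.4 hold with $C=32/\varepsilon$. Hence

$$N_S^{n+r+2}(y)\le2^{17n+5}\,b^k . \tag{5.3}$$

To return to the full system, let $w:=\min(e,2b^k/\varepsilon)$. It equals $1$ outside $S$, so $x\le w+y$. If $w_i<1$, then

$$f_i(w)\ge\ell_i^{b^k}(w)\ge\ell_i^{b^k}(2b^k/\varepsilon)\ge0 .$$

Thus Lemma 3.1 applies to $w$ and any upper point $x'$. Suppose $x'\le w+u$, where $u$ is an upper point of $F_S$. The corresponding $p$ and $q$ satisfy $q\le p\le u$ and

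$$\ell^u(q)\le\ell^p(q)\le F'(w+p)q-Q(p,p)\le0 .$$

As $q$ is supported on $S$, this means that $N(x')\le w+N_S(u)$. By induction and (5.3),

$$N^{n+r+2}(x)\le w+N_S^{n+r+2}(y)\le2^{17n+6}\,b^k .$$

By Lemma 3.2(i), $18n+7$ further steps reduce this bound to $(1+2^{-n-1})b^k$. By Lemma 3.2(ii) and Theorem 2.2, another $n$ steps reduce it to

$$(1+2^{-n-1})^{2^n}N^n(b^k)\le2b^{k+1}.$$

This proves (5.2).

Starting with $x=e=b^0$, apply (5.2) with $j$ the first index of each successive stage. For $k$ in the $s$-th stage, the result is

$$N^{k+1+s(20n+8)}(e)\le2b^{k+1}.$$

Finally, $(2n+1)(20n+8)\le84n^2$. ∎

The factor $2$ can be traded for further steps.

**Corollary 5.2** *With the hypotheses of Theorem 5.1, the following hold.*

*(i) $y_N^{k+84n^2+j}-y^*\le(1+2^{-j})(y_B^k-y^*)$ for all $j,k\ge0$.*

*(ii) If $y_B^k-y^*\le\frac12(y^0-y^*)$, then $y_N^{k+m}\le y_B^k\le y_N^k$, where $m:=84n^2+8^n+1$.*

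**Proof.** Part (i) follows from Lemma 3.2(i). For (ii), take $j=1$, which bounds the Newton iterate by $\frac32b^k\le\frac34e$. Then apply Lemma 3.2(iii) $8^n$ times, noting that $(1-8^{-n})^{8^n}<\frac23$. ∎

**Remark.** Every estimate for Brown's method above was proved one step at a time, and none depends on how the indices are numbered. So (1.2), Theorem 5.1 and its corollary remain valid if the order of elimination is changed at each iteration, provided that the $i$-th equation is always used to eliminate the $i$-th unknown.

## 6 Examples

The first example shows that (1.2) is sharp, and that Theorem 5.1 does not extend to smooth systems.

**Theorem 6.1** *For every $n\ge2$ and $k\ge1$ there is a $C^\infty$ system satisfying (H), with irreducible Jacobian, such that $y_B^k=y^*$ while $y_N^{nk-1}\ne y^*$.*

**Proof.** Let $\eta>0$ be small. For $1\le m\le nk$, choose a convex $C^\infty$ function $\psi_m$ that agrees with $(t-\eta^{4m})_+$ when $|t-\eta^{4m}|\ge\eta^{4m}/2$. With the indices of components read modulo $n$, put

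$$f_i(y):=y_i-\eta^2y_{i-1}+\eta^3\sum_{m\equiv i}\psi_m(y_{i-1}).$$

Then $F(0)=0$. For $k\eta<1$, $F'$ is isotone and its values are irreducible, strictly diagonally dominant M-matrices.

For $1\le j\le nk+1$, let $A_j$ be the affine map obtained by replacing $\psi_m(t)$ with $0$ for $m<j$, and with $t-\eta^{4m}$ for $m\ge j$. Let $u^j\ge0$ be its zero. Then $F(u^j)\ge A_j(u^j)=0$ and $u^{nk+1}=0$. For $j\le nk$, solving the cyclic linear system gives, as $\eta\to0$,

$$u^j_{j+s}\sim\eta^{4j+3+2s},\qquad0\le s<n .$$

At $u^j$, the argument of the functions $\psi_m$ in equation $j+1+s$ has exponent $4j+3+2s$. This lies strictly between $4(j+1+s-n)$ and $4(j+1+s)$. For small $\eta$ it follows that $\ell^{u^j}=A_{j+1}$, that is, $N(u^j)=u^{j+1}$.

Now let $j\equiv1$ and take a Brown step from $u^j$. Equation $1+s$ is linearised with an argument $t_s$, where $t_0=u^j_n$ and $t_{s+1}\sim\eta^2t_s$, because $y_n$ stays fixed until the last equation is solved. The exponent of $t_s$ is thus $4j+2n+1+2s$, which lies strictly between $4(j+s)$ and $4(j+s+n)$. The linearised equations are therefore those of $A_{j+n}$, and $B(u^j)=u^{j+n}$.

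With $y^0:=u^1$, one obtains $y_B^k=0$ and $y_N^{nk-1}=u^{nk}\ne0$. ∎

The second example shows that the additive term in Theorem 5.1 must be at least $n-1$. Take $y^0=e$ and

$$f_1(y):=y_1,\qquad f_i(y):=y_i-y_{i-1}+\tfrac12y_{i-1}^2\quad(2\le i\le n).$$

Then (H) holds, and $y_B^1=0=y^*$. On the other hand, $N(y)_i\ge\frac12y_{i-1}^2$ for every upper point and $i\ge2$. Hence the component $k+1$ of $y_N^k$ is positive for $k<n$.

The last example shows that the iteration counts themselves have no bound in terms of $n$ and the accuracy. For $0<\delta<1$, take $y^0=e$ and

$$f_1(y):=\delta y_1+y_1^2,\qquad f_2(y):=\delta y_2+y_1y_2-y_1 .$$

Again (H) holds, and an upper point with $y_2\le\frac12$ must have $y_1\le\delta$. Both methods replace $y_1$ by $y_1^2/(\delta+2y_1)$, which is at least $y_1/3$ while $y_1\ge\delta$. Each therefore needs at least $\log_3(1/\delta)$ steps to halve the error.

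## 7 Final Remarks

In [9], the relation between Brown's and Newton's methods is likened to the one between the Gauss-Seidel and Jacobi methods. Theorems 2.2 and 6.1 support that analogy for general systems satisfying (H), where the sequential method can divide the number of iterations by $n$ and by no more. For quadratic systems the gain is only additive.

The constant $84$ has not been optimised, and (1.3) improves on (1.2) only for long runs, with $k$ beyond about $84n$. The best additive term lies between $n-1$ and $84n^2$, and its order is not determined here. It is also left open whether the exact inequality of Corollary 5.2(ii) holds, for some $m$ depending only on $n$, before the initial error has been halved. All the results concern the number of analytic iterations from above. They do not cover the Fourier or the discretised iterates, and they leave untouched the smaller number of function evaluations per step of the discretised Brown method.
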